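\documentclass[10pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newcommand{\ex}[1]{\langle #1\rangle}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\E}{\mathbb E}
\newcommand{\Fq}{\mathbb F_q}
\newcommand{\lo}{\underline h}
\newcommand{\hi}{\overline h}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Nearly Linear-Size Relaxations for MAP Inference in Pairwise MRFs\\ with Piecewise Convex or Concave Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard linear programming (LP) relaxation of a labeling problem with $L$ labels has $L^2$ unknowns per edge. Zach and H\"ane reduced this to $O(KL)$ for priors that are piecewise linear in the label difference with $K$ segments. Their bound is still quadratic for curved priors. We show that it suffices to count convex and concave pieces instead of linear ones. A prior with $R$ such pieces has an exact reformulation of size $RL(\log L)^{O(\log\log L)}$ per edge, however many segments the pieces contain. A concave piece costs only $O(L\log^2L)$. No smoothness, growth or precision assumption is needed, and the values of the prior enter only the objective. In particular, the size drops from quadratic to nearly linear for all convex priors, all truncated convex priors, and the usual robust penalties. For $R\le\sqrt L$ the bound is optimal in the worst case up to a factor $(\log L)^{O(\log\log L)}$.
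\end{abstract}

\section{Introduction}

Many tasks in computer vision ask for a maximum a-posteriori (MAP) labeling of a pairwise Markov random field (MRF). The problem is NP-hard, and a common substitute is its LP relaxation over the local polytope~\cite{werner,wj}. This relaxation stores a joint distribution of two labels on every edge, which is expensive when the number $L$ of labels is large.

If the pairwise potential, or prior, depends only on the label difference, smaller programs can be equivalent to the standard one. For the $L^1$ prior, $O(L)$ unknowns per edge suffice~\cite{ig}. Zach and H\"ane~\cite[Theorem~1]{zh} proved that a prior with $K$ linear segments needs only $2KL$ unknowns and $2L(K+1)+K$ constraints. To our knowledge this has remained the best general bound. It gives no saving for a curved prior, which has $K=\Theta(L)$ segments on the integers. Ishikawa's graph for general convex priors likewise has $\Theta(L^2)$ arcs per edge~\cite{ishikawa}. Other work avoids the quadratic cost in different ways. Messages for certain priors can be computed in linear time~\cite{fh}. When all potentials are submodular, a maximum flow in Ishikawa's graph can be found with $O(L)$ memory per edge~\cite{ahs}. Both results concern particular algorithms and leave the program itself as large as before. Restricting the dual unknowns to a subspace~\cite{blmmc} does shrink the program, but in general changes its value. For potentials with values in $\{0,\infty\}$, an exact description of size $O(L^2/\log L)$ follows from~\cite[Lemma~3.4]{fkpt}.

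This leaves open whether every breakpoint of the prior has to be paid for. We show that, up to a factor $(\log L)^{O(\log\log L)}$, one pays only for the changes between convexity and concavity. The main step is a single polyhedron of nearly linear size that is exact for all convex priors at once.

Several ingredients are borrowed. The splitting of a prior into pieces and the treatment of affine pieces follow~\cite{zh}, and the splitting is an instance of disjunctive programming~\cite{balas}. For concave pieces we apply Goemans' relaxation of comparator networks~\cite{goemans} to Batcher's merging network~\cite{batcher}. The program for convex pieces consists of locally consistent distributions in the spirit of~\cite{sa}. It folds the label plane repeatedly, an idea familiar from regular polygons~\cite{btn}. Shitov~\cite{shitov} and Kwan, Sauermann and Zhao~\cite{ksz} let distant parts of a polytope share unknowns and absorb the error in the slack between those parts. We do so too, but for a general convex prior this slack is too small. We make up the difference with polynomial fingerprints~\cite{schwartz}, and use restrictions to lines, as in~\cite{bf}, to certify their error probability inside the LP.

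Section~\ref{sec:background} fixes the setting and Section~\ref{sec:main} states the main result. Its three ingredients are proved in Sections~\ref{sec:convex} (convex priors), \ref{sec:min} (minima of potentials) and~\ref{sec:concave} (concave priors). Section~\ref{sec:lower} shows that the dependence on the number of pieces is necessary.

\section{Background}
\label{sec:background}

We collect notation and say precisely what a reformulation has to achieve.

\subsection{Notations}

The labels are $\mathcal L=\{0,\dots,L-1\}$ with $L\ge4$, and $\Delta^L$ is the probability simplex. For a pair $(i,j)$ of labels we write $h=j-i$. We put $[\xi]_+=\max\{\xi,0\}$. The function $\imath_C$ is $0$ on $C$ and $\infty$ elsewhere, whereas $\ind{\cdot}$ is the usual $0/1$ indicator. Logarithms have base two. A function on an interval of integers is convex (concave) if its second differences are nonnegative (nonpositive).

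For $x,y\in\mathbb R_{\ge0}^{\mathcal L}$ and $l\in\mathbb Z$ we define the tail sums $X^l=\sum_{i\ge l}x^i$ and $Y^l=\sum_{j\ge l}y^j$. A \emph{coupling} of $x$ and $y$ is a matrix $\pi\ge0$ with row sums $x$ and column sums $y$. We write $\pi(f)=\sum_{ij}\pi^{ij}f(i,j)$, with $0\cdot\infty=0$. If $X^0=Y^0$, the \emph{monotone coupling} $\pi^*$ is the image of Lebesgue measure on $(0,X^0)$ under
\begin{equation}
\zeta\mapsto\bigl(\#\{l\ge1:X^l>\zeta\},\ \#\{l\ge1:Y^l>\zeta\}\bigr).
\label{eq:monotone}
\end{equation}
For an integer $k$ we have $[k-h]_+=\sum_l\ind{i\ge l,\ j<l+k}$. This identity and its mirror image give
\begin{equation}
\pi^*([k-h]_+)=\sum_l[X^l-Y^{l+k}]_+,\qquad
\pi^*([h-k]_+)=\sum_l[Y^{l+k}-X^l]_+ .
\label{eq:hinge}
\end{equation}

\subsection{Approximate Inference}

For a potential $\theta:\mathcal L^2\to\mathbb R\cup\{\infty\}$ let
\[
T_\theta(x,y)=\min\{\pi(\theta):\pi\text{ is a coupling of $x$ and $y$}\},
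\]
where $\min\emptyset=\infty$. After minimizing over the edge unknowns, the standard relaxation on a graph with nodes $s$ and edges $s\sim t$ becomes
\begin{equation}
\min_{x_s\in\Delta^L}\ \sum_{s,i}\theta_s^ix_s^i+\sum_{s\sim t}T_{\theta_{st}}(x_s,x_t).
\label{eq:lp}
\end{equation}
A prior $\vartheta$ is identified with the potential $\theta^{ij}=\vartheta^{j-i}$.

An \emph{exact formulation} of $\theta$ is a linear program in $x$, $y$ and auxiliary unknowns whose minimum over the auxiliary unknowns equals $T_\theta(x,y)$ for all $x,y\ge0$. Entries of $x$ or $y$ whose row or column of $\theta$ is entirely infinite are understood to be zero and are omitted. The \emph{size} is the total number of unknowns, constraints and nonzero coefficients. Substituting exact formulations into Eq.~\ref{eq:lp} preserves its optimal value and its set of optimal node marginals, for every graph and all unary potentials.

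\section{The Main Result}
\label{sec:main}

We state the theorem and assemble its proof from the constructions of the next three sections. Put $Q(L)=(\log L)^{C\log\log L}$, where $C$ is a sufficiently large absolute constant.

\begin{theorem}
\label{thm:main}
Let
\begin{equation}
\vartheta^h=\min_{1\le r\le R}\bigl\{\vartheta_r^h+\imath_{[\lo_r,\hi_r]}(h)\bigr\}
\label{eq:pieces}
\end{equation}
with integers $-L<\lo_r\le\hi_r<L$. Suppose that $R_0$ of the real-valued functions $\vartheta_r$ are affine, $R_1$ are concave and $R_2$ are convex on their intervals, where $R=R_0+R_1+R_2$. Then $\vartheta$ has an exact formulation of size
\[
O\bigl(L\,(R_0+R_1\log^2L+R_2\,Q(L))\bigr).
\]
Its constraints have integer coefficients of magnitude $O(L)$. They depend only on $L$, the intervals and the types of the pieces.
\end{theorem}

\begin{proof}
A convex piece has an exact formulation of size $O(LQ(L))$ by Lemma~\ref{lem:convex}. An affine piece has one of size $O(L)$ by Section~\ref{sec:affine}, and a concave piece has one of size $O(L\log^2L)$ by Lemma~\ref{lem:concave}. In all three constructions the constraints have the stated coefficients and do not involve the values of the piece. Lemma~\ref{lem:min} joins them with $2L$ further equations.
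\end{proof}

\begin{remark}
Taking $R_0=K$ and $R_1=R_2=0$ recovers the $O(KL)$ bound of~\cite{zh}. Any run of segments with monotone slopes may now be counted as one piece instead. Each prior in the following table can have $K=\Theta(L)$ segments, so that the bound of~\cite{zh} is $\Theta(L^2)$.
\begin{center}
\begin{tabular}{lll}
\hline
Prior & Pieces & Size per edge\\
\hline
any convex function of $h$ & 1 convex & $O(LQ(L))$\\
any truncated convex function of $h$ & 1 convex, 1 affine & $O(LQ(L))$\\
any concave function of $|h|$ & 2 concave & $O(L\log^2L)$\\
$\log(1+h^2/\sigma^2)$, \ $h^2/(\sigma^2+h^2)$, \ $1-e^{-h^2/\sigma^2}$ & 1 convex, 2 concave & $O(LQ(L))$\\
$m$ polynomial pieces of degree at most $D$ & at most $mD$ & $O(mDLQ(L))$\\
\hline
\end{tabular}
\end{center}
\end{remark}

\begin{remark}
The bound for convex pieces is asymptotic. Its constants are far too large for the label counts used in imaging, and we claim no practical speed-up. The construction for concave pieces has small constants.
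\end{remark}

\section{Convex Pairwise Potentials}
\label{sec:convex}

In this section $\vartheta$ is convex on $[\lo,\hi]$ and infinite elsewhere. Its domain is the band $\mathcal B=\{(i,j)\in\mathcal L^2:\lo\le h\le\hi\}$.

We first describe the idea. Up to an affine term, $\vartheta$ is a nonnegative combination of hinges $[k-h]_+$, so the program must not underestimate any hinge. At scale $2^\ell$, a hinge requires finer joint information on the two labels only within distance $O(2^\ell)$ of the diagonal $h=k$. To serve all $k$ at once, we record $h$ only modulo a constant multiple of $2^\ell$. This folding makes some distant pairs look close to the diagonal. The resulting error is at most a constant times the slack gained when those pairs left the vicinity of the diagonal at a coarser scale. Fingerprints make the confusion rare enough for the gains to cover the errors.

\subsection{The Linear Program}

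Let $N=\lceil\log(2L)\rceil$ and $v=\lceil\log(N+3)\rceil$, and choose a prime $q$ with $6Nv<q\le12Nv$. On $\mathcal B$ define, for $\ell\ge0$,
\[
a=i+j,\qquad \hat h=h-\lo+3\cdot2^N,\qquad
a_\ell=\lfloor a/2^\ell\rfloor,\qquad h_\ell=\lfloor\hat h/2^\ell\rfloor,\qquad b_\ell=\hat h\bmod2^\ell .
\]
Note that $3\cdot2^N\le\hat h<4\cdot2^N$.

For $0\le m<2^v$ let $\beta(m)\in\{0,1\}^v$ be the vector of binary digits of $m$, and let $M_m(\omega)=\prod_{c:\beta(m)_c=1}\omega_c$. To an integer $0\le n<2^{N+3}$ we assign the polynomial
\[
P_n=\sum_{m:\text{ digit $m$ of $n$ is }1}M_m\ \in\ \Fq[\omega_1,\dots,\omega_v],
\]
which has total degree at most $v$. For $0\le\ell\le N$ and $\omega\in\Fq^v$, the \emph{fingerprint} and the \emph{key} of a point of $\mathcal B$ are
\[
\gamma_\ell^\omega=\Bigl(h_\ell\bmod22,\ \bigl(P_{2^\ell(h_\ell-r)}(\omega)\bigr)_{r=-3}^{3}\Bigr),
\qquad
\kappa_\ell^\omega=\bigl(a_\ell,\gamma_\ell^\omega,\gamma_{\ell+1}^\omega\bigr),
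\]
where $\gamma_{N+1}^\omega$ is a constant. All indices $2^\ell(h_\ell-r)$ lie in $[0,7\cdot2^N)$.

A \emph{statistic} is one of the following maps on $\mathcal B$, where $0\le\ell\le N$ and $\omega,\xi\in\Fq^v$:
\begin{itemize}
\item[(S0)] each of $i$, $j$ and $h$;
\item[(S1)] each of $(\kappa_\ell^\omega,a+b_\ell)$, $(\kappa_\ell^\omega,a-b_\ell)$ and $(\kappa_\ell^\omega,b_\ell)$;
\item[(S2)] $(\kappa_\ell^\omega,a)$;
\item[(S3)] $\bigl(a,(\gamma_\ell^{\beta(\ell)+\lambda\xi})_{\lambda\in\Fq}\bigr)$.
\end{itemize}
The program has an unknown $p_\tau(c)\ge0$ for every statistic $\tau$ and every value $c\in\tau(\mathcal B)$. For each pair of statistics $\tau,\tau'$, join two points of $\mathcal B$ if they agree in $\tau$ or in $\tau'$. For every connected component $\mathcal C$ of this graph we require
\begin{equation}
\sum_{c\in\tau(\mathcal C)}p_\tau(c)=\sum_{c\in\tau'(\mathcal C)}p_{\tau'}(c).
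\label{eq:consistent}
\end{equation}
If a function $f$ on $\mathcal B$ is determined by a statistic, say $f=g\circ\tau$, we put $\ex f=\sum_cg(c)p_\tau(c)$. A function determined both by $\tau$ and by $\tau'$ is constant on each component, so by Eq.~\ref{eq:consistent} the value $\ex f$ does not depend on the choice of $\tau$. \emph{On the functions determined by any one statistic, $\ex\cdot$ is linear and monotone.} We use linearity and monotonicity only in this form.

The remaining constraints are
\begin{gather}
x^n=\ex{\ind{i=n}},\qquad y^n=\ex{\ind{j=n}}\qquad(n\in\mathcal L),
\label{eq:marginals}\\
\ex{\chi\cdot(a+b_\ell)}-\ex{\chi\cdot(a-b_\ell)}=2\ex{\chi\cdot b_\ell},
\label{eq:moment}
\end{gather}
where Eq.~\ref{eq:moment} is imposed for all $\ell$, all $\omega$ and every indicator $\chi$ of a value of $\kappa_\ell^\omega$. The objective is $\ex{\vartheta^h}$.

There are $O(Nq^v)$ statistics. The function $a_\ell$ takes $O(L/2^\ell)$ values, and for each of them $a\pm b_\ell$, $b_\ell$ and $a$ take at most $2^{\ell+1}$ values. So a statistic of type (S1) or (S2) has $O(Lq^{14})$ values. A statistic of type (S3) is determined by $a$, by $h_\ell\bmod22$ and by seven polynomials in $\lambda$ of degree at most $v$. It therefore has $O(Lq^{7v+7})$ values. For each pair of statistics, Eq.~\ref{eq:consistent} uses each of their unknowns once. The total size is
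\begin{equation}
O(LN^2q^{9v+7})=L\cdot2^{O(\log^2N)}=O(LQ(L)).
\label{eq:size}
\end{equation}

\subsection{A Local Estimate}

Let $F:\mathbb R\to\mathbb R$ be nondecreasing and $1$-Lipschitz. Then so is $\bar F(\zeta)=\zeta-F(\zeta)$. For a compact interval $W$, let $\mu(W)$ and $\bar\mu(W)$ be the increments of $F$ and $\bar F$ over $W$. Define
\[
\rho(W)=\min\{\mu(W),\bar\mu(W)\},\qquad
\psi_W(\delta)=2[-\delta]_+-2[\delta-\bar\mu(W)]_+-2[-\delta-\mu(W)]_+ .
\]
Both $\rho(W)$ and $\psi_W(\delta)$ are nondecreasing in $W$ under inclusion, and $\psi_W(\delta)\le2[-\delta]_+$. The next lemma involves three separate distributions and does not assume a joint one.

\begin{lemma}
\label{lem:local}
Let $\zeta^+,\zeta^-,\delta$ be finitely supported random variables with $\zeta^\pm\in W$ and $\E\zeta^+-\E\zeta^-=2\E\delta$. Put
\[
\Psi_W=\E F(\zeta^+)-\E F(\zeta^-)+\E\psi_W(\delta).
\]
\begin{itemize}
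\item[(a)] We have $\Psi_W\le3\rho(W)$.
\item[(b)] If the three variables are constant, then $\Psi_W\ge0$.
\item[(c)] Let $W'\subseteq W$ be a compact interval and $\delta_0>0$. Suppose that always $\zeta^-\le\min W'$, $\zeta^+\ge\max W'$ and $\delta_0\le\delta\le\frac43\delta_0$. Then $\Psi_W\ge\frac12\rho(W')$. The same holds if $(\zeta^-,\zeta^+,-\delta)$ satisfies these conditions in place of $(\zeta^+,\zeta^-,\delta)$.
\end{itemize}
\end{lemma}

\begin{proof}
By the condition on the means,
\begin{equation}
\Psi_W=\E\bar F(\zeta^-)-\E\bar F(\zeta^+)+\E\bigl(\psi_W(\delta)+2\delta\bigr).
\label{eq:mirror}
\end{equation}
Here $\psi_W(\delta)+2\delta$ equals $\psi_W(-\delta)$ with $\mu$ and $\bar\mu$ exchanged. Thus $\Psi_W$ and $\rho$ are invariant under the substitution $(F,\zeta^+,\zeta^-,\delta)\to(\bar F,\zeta^-,\zeta^+,-\delta)$. Note also that $\psi_W(\delta)+2\delta=2\min\{\delta,\bar\mu(W)\}$ for $\delta\ge0$.

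(a) We have $\E F(\zeta^+)-\E F(\zeta^-)\le\mu(W)$ and $\psi_W\le2\mu(W)$. Hence $\Psi_W\le3\mu(W)$, and by symmetry $\Psi_W\le3\bar\mu(W)$.

(b) By symmetry let $\delta\ge0$. Then $\bar F(\zeta^+)-\bar F(\zeta^-)\le\min\{2\delta,\bar\mu(W)\}$, and Eq.~\ref{eq:mirror} gives the claim.

(c) By symmetry it suffices to treat the first case. If $\bar\mu(W)\ge\frac43\delta_0$, then $\psi_W(\delta)=0$ and $\Psi_W\ge\mu(W')$. Otherwise $\delta>\frac34\bar\mu(W)$, and Eq.~\ref{eq:mirror} gives $\Psi_W\ge-\bar\mu(W)+\frac32\bar\mu(W)\ge\frac12\bar\mu(W')$.
\end{proof}

\subsection{Folding Around a Diagonal}

Fix an integer $k\in[\lo,\hi]$. The following objects depend on $k$ and are used only in the analysis. Put $\hat k=k-\lo+3\cdot2^N$ and $k_\ell=\lfloor\hat k/2^\ell\rfloor$. For $0\le\ell\le N$ write
\[
h_\ell-k_\ell=n_\ell+r_\ell\qquad\text{with } n_\ell\in11\mathbb Z,\quad r_\ell\in\{-5,\dots,5\}.
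\]
The folded distance from the diagonal is
\begin{equation}
d_\ell=h-k-2^\ell n_\ell=2^\ell r_\ell+b_\ell-(\hat k\bmod2^\ell).
\label{eq:d}
\end{equation}
When $|r_\ell|\le3$, put $e_\ell=P_{2^\ell(k_\ell+n_\ell)}-P_{2^\ell k_\ell}$. The points that look close to the diagonal at scale $2^\ell$ are indicated by
\[
U_\ell^\omega=\ind{|r_\ell|\le3\text{ and }e_\ell(\omega)=0}.
\]
Since $k_\ell+n_\ell=h_\ell-r_\ell$, the fingerprint $\gamma_\ell^\omega$ determines $U_\ell^\omega$. At the top scale $h_N=k_N=3$, so $d_N=h-k$ and $U_N^\omega=1$.

To compare consecutive scales, define for $\ell<N$
\[
r'_\ell=2r_{\ell+1}+(h_\ell\bmod2)-(k_\ell\bmod2),\qquad
J_\ell=\ind{|r_\ell|\le3<|r_{\ell+1}|}.
\]
Both are determined by $h_\ell\bmod22$. From $h_\ell-k_\ell=2n_{\ell+1}+r'_\ell$ we get $r'_\ell\equiv r_\ell\pmod{11}$ and
\begin{equation}
n_\ell=2n_{\ell+1}+r'_\ell-r_\ell,\qquad
d_{\ell+1}=2^\ell r'_\ell+b_\ell-(\hat k\bmod2^\ell).
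\label{eq:step}
\end{equation}

\begin{lemma}
\label{lem:fold}
For $\ell<N$ and $\omega,\xi\in\Fq^v$, the following hold at every point of $\mathcal B$.
\begin{itemize}
\item[(a)] If $U_\ell^\omega\ne U_{\ell+1}^\omega$, then $|r'_\ell|\ge4$.
\item[(b)] If $U_\ell^\omega=U_{\ell+1}^\omega=1$, then $d_\ell=d_{\ell+1}$.
\item[(c)] $J_\ell\le1-U_{\ell+1}^\omega$ and $U_\ell^\omega(1-U_{\ell+1}^\omega)=J_\ell U_\ell^\omega$.
\item[(d)] $\sum_{\lambda\in\Fq\setminus\{0\}}J_\ell\,U_\ell^{\beta(\ell)+\lambda\xi}\le vJ_\ell$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose $|r'_\ell|\le3$. Then $r_\ell=r'_\ell$, $|r_{\ell+1}|\le2$ and $n_\ell=2n_{\ell+1}$. So $k_\ell+n_\ell$ and $k_\ell$ arise from $k_{\ell+1}+n_{\ell+1}$ and $k_{\ell+1}$ by appending the same binary digit. Hence $e_\ell=e_{\ell+1}$ and $U_\ell^\omega=U_{\ell+1}^\omega$, which proves (a).

Suppose $|r_\ell|\le3$ and $|r_{\ell+1}|\le3$. Then $|r'_\ell-r_\ell|\le10$, so $r'_\ell=r_\ell$. This gives $d_\ell=d_{\ell+1}$, proving (b). By (a) it also gives $U_\ell^\omega=U_{\ell+1}^\omega$. Consequently $U_\ell^\omega=1$ and $U_{\ell+1}^\omega=0$ force $J_\ell=1$. Conversely, $J_\ell=1$ implies $U_{\ell+1}^\omega=0$ by definition. This proves (c).

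Finally let $J_\ell=1$. Then $7\le|r'_\ell|\le11$ and $|r_\ell|\le3$, so $r'_\ell-r_\ell=\pm11$ and $n_\ell$ is odd. Thus $e_\ell$ is $\pm M_\ell$ plus a combination of monomials $M_m$ with $m>\ell$. Each such $m$ has a binary digit $1$ where $\ell$ has a $0$, so $M_m(\beta(\ell))=0$. Hence $e_\ell(\beta(\ell))=\pm1$. The polynomial $\lambda\mapsto e_\ell(\beta(\ell)+\lambda\xi)$ is therefore nonzero, and it has at most $v$ roots. This proves (d).
\end{proof}

\subsection{Equivalence with the Standard Relaxation}

The next inequality holds for every true coupling. We show that our constraints already enforce it.

\begin{lemma}
\label{lem:key}
For every feasible point of the program, every integer $k\in[\lo,\hi]$ and every nondecreasing $1$-Lipschitz function $F$,
\begin{equation}
\ex{F(2j-k)}-\ex{F(2i+k)}+2\ex{[k-h]_+}\ge0 .
\label{eq:key}
\end{equation}
\end{lemma}

\begin{proof}
Denote the left side by $S$. For $0\le\ell\le N+1$ let
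\[
W_\ell=[\,2^\ell(a_\ell-2),\ 2^\ell(a_\ell+3)\,],\qquad\rho_\ell=\rho(W_\ell).
\]
These are functions of $a_\ell$, and $W_\ell\subseteq W_{\ell+1}$, so $0\le\rho_\ell\le\rho_{\ell+1}$. In the first two steps we fix $\omega$ and omit it. For $0\le\ell\le N$ put
\[
V_\ell=\ex{U_\ell F(a+d_\ell)}-\ex{U_\ell F(a-d_\ell)}+\ex{U_\ell\,\psi_{W_{\ell+1}}(d_\ell)} .
\]
The key $\kappa_\ell$ determines $U_\ell$, $d_\ell-b_\ell$ and $W_{\ell+1}$, so the three terms are defined through the three statistics (S1) of scale $\ell$. If $U_\ell=1$, then $|d_\ell|<4\cdot2^\ell$ by Eq.~\ref{eq:d}, and hence
\begin{equation}
a\pm d_\ell\in W_{\ell+1}.
\label{eq:inside}
\end{equation}
Since $U_N=1$, $a+d_N=2j-k$, $a-d_N=2i+k$ and $\psi_W(\delta)\le2[-\delta]_+$, we have $S\ge V_N$.

\medskip\noindent\emph{Step 1: passing from one scale to the next.} We claim that for $\ell<N$
\begin{equation}
V_{\ell+1}-V_\ell\ge\tfrac12\ex{\rho_\ell U_{\ell+1}(1-U_\ell)}-3\ex{\rho_{\ell+1}J_\ell U_\ell}.
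\label{eq:descent}
\end{equation}
The key $\kappa_\ell$ also determines $U_{\ell+1}$, $r'_\ell$, $J_\ell$, $W_\ell$, $W_{\ell+2}$ and, by Eq.~\ref{eq:step}, $d_{\ell+1}-b_\ell$. So all terms of Eq.~\ref{eq:descent} can be evaluated through the statistics (S1) of scale $\ell$, one value of the key at a time.

Fix such a value, with indicator $\chi$. All three statistics give it the same mass $\ex\chi$. If this mass is zero, the value contributes nothing. Otherwise, dividing by $\ex\chi$ gives three probability distributions, for $a+b_\ell$, $a-b_\ell$ and $b_\ell$. For $m\in\{\ell,\ell+1\}$, shifts by constants turn them into distributions for
\[
\zeta^+=a+d_m,\qquad\zeta^-=a-d_m,\qquad\delta=d_m .
\]
By Eq.~\ref{eq:moment} these satisfy $\E\zeta^+-\E\zeta^-=2\E\delta$. Every value in their supports is attained at a point of $\mathcal B$ with the given key, so Eq.~\ref{eq:inside} applies when $U_m=1$. The contribution to $V_m$ per unit mass is then $\Psi_{W_{m+1}}$, and it is zero when $U_m=0$. We check Eq.~\ref{eq:descent} in four cases.
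\begin{itemize}
\item If $U_{\ell+1}=U_\ell=0$, both sides receive zero.
\item If $U_{\ell+1}=U_\ell=1$, then $d_{\ell+1}=d_\ell$ and $J_\ell=0$ by Lemma~\ref{lem:fold}(b,c). The left side receives $\E(\psi_{W_{\ell+2}}-\psi_{W_{\ell+1}})(\delta)\ge0$.
\item If $U_{\ell+1}=0$ and $U_\ell=1$, then $J_\ell=1$ by Lemma~\ref{lem:fold}(c). The left side receives at least $-3\rho_{\ell+1}$ by Lemma~\ref{lem:local}(a).
\item If $U_{\ell+1}=1$ and $U_\ell=0$, then $|r'_\ell|\ge4$ by Lemma~\ref{lem:fold}(a). By Eq.~\ref{eq:step}, $d_{\ell+1}$ has a fixed sign, and $|d_{\ell+1}|\in[\delta_0,\delta_0+2^\ell]$ for a constant $\delta_0>3\cdot2^\ell$. In particular $a-|d_{\ell+1}|\le\min W_\ell$ and $a+|d_{\ell+1}|\ge\max W_\ell$. By Lemma~\ref{lem:local}(c) with $W=W_{\ell+2}$ and $W'=W_\ell$, the left side receives at least $\rho_\ell/2$.
\end{itemize}
This proves Eq.~\ref{eq:descent}. At scale $0$ the key determines $a$ and $d_0$, so Lemma~\ref{lem:local}(b) gives $V_0\ge0$. Summing over the scales yields
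\begin{equation}
S\ge\tfrac12\Gamma-3\sum_{\ell<N}\ex{\rho_{\ell+1}J_\ell U_\ell},
\qquad\text{where }\ \Gamma=\sum_{m<N}\ex{\rho_mU_{m+1}(1-U_m)}\ge0 .
\label{eq:sum}
\end{equation}

\medskip\noindent\emph{Step 2: charging to coarser scales.} For every $\ell<N$,
\begin{align}
\ex{\rho_{\ell+1}J_\ell}
&\le\ex{\rho_{\ell+1}}-\ex{\rho_{\ell+1}U_{\ell+1}}
=\sum_{m=\ell+1}^{N-1}\bigl(\ex{\rho_{\ell+1}U_{m+1}}-\ex{\rho_{\ell+1}U_m}\bigr)\nonumber\\
&\le\sum_{m=\ell+1}^{N-1}\ex{\rho_mU_{m+1}(1-U_m)}\le\Gamma .
\label{eq:charge}
\end{align}
The first inequality is Lemma~\ref{lem:fold}(c), evaluated through the statistic (S2) of scale $\ell$. The second uses $0\le\rho_{\ell+1}\le\rho_m$ and $U_{m+1}-U_m\le U_{m+1}(1-U_m)$, evaluated through (S2) of scale $m$.

\medskip\noindent\emph{Step 3: averaging over $\omega$.} Multiply Lemma~\ref{lem:fold}(d) by $\rho_{\ell+1}$. All terms are then determined by the statistic (S3) for $\ell$ and $\xi$, so we may apply $\ex\cdot$. Now average over $\xi$. For each $\lambda\ne0$ the map $\xi\mapsto\beta(\ell)+\lambda\xi$ is a bijection of $\Fq^v$. Writing $\bar\Gamma$ for the average of $\Gamma$ over $\omega$, we obtain
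\[
\frac1{q^v}\sum_\omega\ex{\rho_{\ell+1}J_\ell U_\ell^\omega}\le\frac v{q-1}\ex{\rho_{\ell+1}J_\ell}\le\frac v{q-1}\bar\Gamma .
\]
The last step holds because Eq.~\ref{eq:charge} is valid for every $\omega$ and its left side does not depend on $\omega$. The average of Eq.~\ref{eq:sum} now gives
\[
S\ge\Bigl(\frac12-\frac{3Nv}{q-1}\Bigr)\bar\Gamma\ge0 .\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:convex}
For every $\vartheta$ that is convex on $[\lo,\hi]$ and infinite elsewhere, minimizing $\ex{\vartheta^h}$ subject to $p\ge0$ and Eqs.~\ref{eq:consistent}--\ref{eq:moment} is an exact formulation of size $O(LQ(L))$.
\end{lemma}

\begin{proof}
The size is given by Eq.~\ref{eq:size}. A coupling $\pi$ supported on $\mathcal B$ yields a feasible point with the same cost, by taking $p_\tau$ to be the image of $\pi$ under $\tau$. So the minimum is at most $T_\vartheta(x,y)$.

Conversely, consider a feasible point. Both $x$ and $y$ have mass $\ex1$, so their monotone coupling $\pi^*$ exists. Summing Eq.~\ref{eq:moment} over the values of one key at scale $N$, where $b_N=h-\lo$, gives
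\begin{equation}
\ex h=\ex j-\ex i=\pi^*(h).
\label{eq:mean}
\end{equation}
Fix $k\in[\lo,\hi]$ and let $I$ be the finite set $\{l:X^l>Y^{l+k}\}$. Let $F$ vanish near $-\infty$, have slope $1$ on the intervals $[2l+k-2,\,2l+k]$ with $l\in I$, and have slope $0$ elsewhere. Then
\[
F(2i+k)=2\sum_{l\in I}\ind{i\ge l},\qquad F(2j-k)=2\sum_{l\in I}\ind{j\ge l+k}.
\]
Lemma~\ref{lem:key} and Eq.~\ref{eq:hinge} give
\begin{equation}
\ex{[k-h]_+}\ge\sum_{l\in I}(X^l-Y^{l+k})=\pi^*([k-h]_+).
\label{eq:dominate}
\end{equation}
For $k=\lo$ the left side is zero, so $\pi^*$ has no mass on $h<\lo$. For $k=\hi$ the left side equals $\pi^*(\hi-h)$ by Eq.~\ref{eq:mean}. Hence $\pi^*([h-\hi]_+)\le0$, and $\pi^*$ is supported on $\mathcal B$.

On $[\lo,\hi]$ the prior is an affine function plus a nonnegative combination of the hinges $[k-h]_+$. Eqs.~\ref{eq:mean} and~\ref{eq:dominate} therefore give $\ex{\vartheta^h}\ge\pi^*(\vartheta)\ge T_\vartheta(x,y)$.
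\end{proof}

\subsection{Affine Priors with Bounded Domains}
\label{sec:affine}

For an affine piece the construction of~\cite{zh} is smaller, and we recall it. A coupling supported on $\mathcal B$ exists if and only if
\[
X^0=Y^0\qquad\text{and}\qquad Y^{l+\hi}\le X^l\le Y^{l+\lo}\quad\text{for all }l .
\]
Necessity is immediate, and by Eq.~\ref{eq:hinge} the conditions force $\pi^*$ to be supported on $\mathcal B$. Only $|l|\le2L$ matters. All such couplings have the same cost, which is linear in $x$ and $y$. With the tail sums as unknowns, linked by $X^l=X^{l+1}+x^l$ and $Y^l=Y^{l+1}+y^l$, this is an exact formulation of size $O(L)$.

\section{Minimum of Pairwise Potentials}
\label{sec:min}

Exact formulations are combined by distributing the node marginals among them.

\begin{lemma}
\label{lem:min}
If $\theta=\min_r\theta_r$ pointwise, then
\[
T_\theta(x,y)=\min\Bigl\{\sum_rT_{\theta_r}(x_r,y_r):\ x_r,y_r\ge0,\ \sum_rx_r=x,\ \sum_ry_r=y\Bigr\}.
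\]
Hence exact formulations of the $\theta_r$ of sizes $s_r$ give one of $\theta$ of size $O(L+\sum_rs_r)$.
\end{lemma}

\begin{proof}
Couplings $\pi_r$ of $x_r$ and $y_r$ add up to a coupling $\pi$ of $x$ and $y$ with $\pi(\theta)\le\sum_r\pi_r(\theta_r)$. Conversely, given $\pi$, assign each entry $\pi^{ij}$ to an index $r$ that minimizes $\theta_r^{ij}$. This splits $\pi$ into matrices $\pi_r$ with $\sum_r\pi_r(\theta_r)=\pi(\theta)$, and we take $x_r,y_r$ to be their marginals.
\end{proof}

\begin{remark}
The value $T_\theta$ can be smaller than $\min_rT_{\theta_r}$. For the priors $\imath_{\{0\}}$ and $\imath_{\{1\}}$, with $x=(1,0,\dots)$ and $y=(\frac12,\frac12,0,\dots)$, the former is $0$ and the latter is $\infty$. For this reason we do not use the term-wise equivalence in~\cite[Section~5]{zh}. The final program of that paper has the split form above and is unaffected.
\end{remark}

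\section{Concave Pairwise Potentials}
\label{sec:concave}

We first treat a square of label pairs, and then tile the band with squares.

\begin{lemma}
\label{lem:square}
Let $\theta^{ij}$ be a concave function of $j-i$ on $\{i_0,\dots,i_0+n\}\times\{j_0,\dots,j_0+n\}$ and infinite elsewhere. Then $\theta$ has an exact formulation of size $O((n+1)\log(n+2))$.
\end{lemma}

\begin{proof}
Use the labels $i'=i_0+n-i$ and $j'=j-j_0$. The cost becomes $\phi(i'+j')$ with $\phi$ concave on $\{0,\dots,2n\}$. Form the tail sums in the new labels and require $X^0=Y^0$.

Batcher's network~\cite{batcher} merges two nonincreasing lists of length $n$ using $O(n\log(n+1))$ comparators, each of which maps $(u,w)$ to $(\max\{u,w\},\min\{u,w\})$. Feed it the lists $X^1,\dots,X^n$ and $Y^1,\dots,Y^n$. As in~\cite{goemans}, replace each comparator by two unknown outputs $(u',w')$ subject to
\[
u'+w'=u+w,\qquad u'\ge u,\qquad u'\ge w .
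\]
Call the final outputs $Z^1,\dots,Z^{2n}$. The objective is
\[
\Phi(Z)=\phi(0)X^0+\sum_{m=1}^{2n}\bigl(\phi(m)-\phi(m-1)\bigr)Z^m .
\]
For a unit mass at $(i',j')$, true comparators give $Z^m=\ind{i'+j'\ge m}$ and the objective value $\phi(i'+j')$. By linearity, every coupling yields a feasible point with the same cost.

Conversely, let $Z$ be feasible and let $Z_*$ be the correctly merged list. The $m$ largest inputs can be chosen as a prefix of each list. Mark them with $1$ and the other inputs with $0$, and send the marks through the true network. They arrive at the first $m$ outputs. At a relaxed comparator the sum of the values on marked wires cannot decrease. Therefore $\sum_{l\le m}Z^l\ge\sum_{l\le m}Z_*^l$, with equality for $m=2n$. The increments of $\phi$ are nonincreasing, so summation by parts gives $\Phi(Z)\ge\Phi(Z_*)$.

By Eq.~\ref{eq:monotone}, $Z_*^m$ is the mass of $\{i'+j'\ge m\}$ under the monotone coupling in the new labels. Thus $\Phi(Z_*)$ is the cost of a coupling and is at least $T_\theta(x,y)$.
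\end{proof}

\begin{lemma}
\label{lem:concave}
A prior that is concave on $[\lo,\hi]$ and infinite elsewhere has an exact formulation of size $O(L\log^2L)$.
\end{lemma}

\begin{proof}
Partition $\mathcal B$ into the maximal dyadic squares of $\mathbb Z^2$ that it contains. The parent of such a square meets both $\mathcal B$ and its complement. It is therefore crossed by one of the four lines $i=L-\frac12$, $j=L-\frac12$, $h=\lo-\frac12$ and $h=\hi+\frac12$. So there are $O(L/2^\ell)$ squares of side $2^\ell$, for $0\le\ell\le\log L$. The potential is the minimum of its restrictions to these squares. By Lemmas~\ref{lem:min} and~\ref{lem:square}, the total size is $\sum_\ell O(L/2^\ell)\cdot2^\ell(\ell+1)=O(L\log^2L)$.
\end{proof}

\section{The Dependence on the Number of Pieces}
\label{sec:lower}

As a complement, we show that the factor $RL$ in Theorem~\ref{thm:main} cannot be reduced by more than logarithmic factors when $R\le\sqrt L$. The same example shows that, in this range, a substantial improvement of the bound of~\cite{zh} needs a parameter other than $K$. We follow the factorization approach of Yannakakis~\cite{yannakakis}. Point--line incidence graphs were used in~\cite{affhm} to obtain an $\Omega(n\log n)$ bound for stable set polytopes.

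\begin{theorem}
\label{thm:lower}
For all sufficiently large $K$ and all $L\ge K^2$ there is a prior with at most $K$ linear segments for which every exact formulation has $\Omega(KL/\log^2K)$ inequalities, bounds on unknowns included.
\end{theorem}

\begin{proof}
Let $D=\lfloor K/4\rfloor$. For an odd prime $p$, the interval $[0,2p^2)$ contains $p$ integers whose nonzero differences are all distinct~\cite{et}. Taking $D\le p\le2D$ gives such a set $\Sigma\subset[0,L/2)$ of size $D$. Let $\vartheta$ be $0$ on $\Sigma$ and $1$ at the other integers. It has at most $3D+1\le K$ segments.

Put $\mathcal Z=\{(i,j)\in\mathcal L^2:j-i\in\Sigma\}$. Call the set of columns $\Lambda(i)=(i+\Sigma)\cap\mathcal L$ the \emph{line} of row $i$, and let $\Lambda(A)=\bigcup_{i\in A}\Lambda(i)$. Lines of distinct rows share at most one column. At least $L/2$ columns lie on exactly $D$ lines, and we call these columns \emph{full}.

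Take an exact formulation with $m$ inequalities. Add the constraints that $x,y\in\Delta^L$ and that the objective is zero. The result projects onto the convex hull of the pairs of unit vectors indexed by $\mathcal Z$. Choose a preimage of each pair. The slacks of the inequalities at these preimages, together with the constant $1$, are $m+2L+1$ nonnegative functions on $\mathcal Z$, which we call \emph{generators}. For every set $A$ of rows, the inequality $\sum_{j\in\Lambda(A)}y^j\ge\sum_{i\in A}x^i$ is valid on the projection. By Farkas' lemma,
\[
S_A(i,j)=\ind{j\in\Lambda(A)}-\ind{i\in A}
\]
is thus a nonnegative combination of generators.

\medskip\noindent\emph{Splitting.} Let $\lambda=\lceil2\log D\rceil$, discard zero generators, and let $\operatorname{col}(g)$ be the set of columns in which $g$ has a nonzero value. If at most $\lambda$ lines cover $\operatorname{col}(g)$, split $g$ by columns into at most $\lambda$ parts, each lying on one line. Split every part with at most $\lambda$ columns further into single columns. We obtain $M\le\lambda^2(m+2L+1)$ generators, which still generate all $S_A$. Let $\mathcal S$ be their linear span.

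\medskip\noindent\emph{Choosing rows.} For each full column $j$, let $A_j$ be a uniformly random subset of the $D$ rows whose lines contain $j$. Call $(g,j)$ \emph{bad} if $\operatorname{col}(g)$ is contained in $\Lambda(A_j)$ but not in a single line through $j$.

For a bad pair, $\operatorname{col}(g)\setminus\{j\}$ meets more than $\lambda$ lines through $j$. If $\operatorname{col}(g)$ cannot be covered by $\lambda$ lines, this is clear. Otherwise $g$ is one of the parts, so it has more than $\lambda$ columns on a line that avoids $j$, and these lie on distinct lines through $j$. Hence a given pair is bad with probability at most $2^{-\lambda}\le D^{-2}$.

A given $g$ can be bad for at most $D^2$ columns $j$, since $j$ must share a line with any fixed column of $g$. The expected number of bad pairs is therefore at most $M$. Each bad pair can be removed by deleting one row from $A_j$, and deletions create no new bad pairs. So there are sets $A_j$ with no bad pairs and with $\sum_j|A_j|\ge DL/4-M$.

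\medskip\noindent\emph{Counting dimensions.} Fix a full column $j$ with $A_j\ne\emptyset$. Every generator used for $S_{A_j}$ has its columns in $\Lambda(A_j)$, and hence in a single line $\Lambda(u)$ with $u\in A_j$. Grouping the generators gives $S_{A_j}=\sum_{u\in A_j}G_u$, where $G_u\in\mathcal S$, $G_u\ge0$ and $\operatorname{col}(G_u)\subseteq\Lambda(u)$.

These lines meet only in $j$, so $G_u=S_{A_j}=S_{\{u\}}$ on the columns $\Lambda(u)\setminus\{j\}$. Thus $S_{\{u\}}-G_u\in\mathcal S$ is supported in column $j$. For $i\in A_j$ we have $S_{A_j}(i,j)=0$, hence $G_u(i,j)=0$ and
\[
(S_{\{u\}}-G_u)(i,j)=1-\ind{i=u}.
\]
This matrix in $(i,u)$ has rank at least $|A_j|-1$. Different columns have disjoint supports, so
\[
M\ge\dim\mathcal S\ge\sum_j(|A_j|-1)\ge DL/4-M-L .
\]
It follows that $m+2L+1\ge(D-4)L/(8\lambda^2)$, which proves the claim for large $K$.
\end{proof}

\section{Conclusion}

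The standard relaxation for a prior with $R$ convex or concave pieces can be written exactly in size $RL(\log L)^{O(\log\log L)}$ per edge, independently of the number of linear segments. For $R\le\sqrt L$ this determines the worst-case size up to a factor $(\log L)^{O(\log\log L)}$.

Two questions remain open. The first is whether convex pieces admit size $L(\log L)^{O(1)}$, ideally with constants small enough for implementation. The second is the optimal size for priors with many more than $\sqrt L$ pieces.

{\small
\begin{thebibliography}{99}

\bibitem{ahs} T.~Ajanthan, R.~Hartley, and M.~Salzmann. Memory efficient max flow for multi-label submodular MRFs. arXiv:1702.05888, 2017.

\bibitem{affhm} M.~Aprile, Y.~Faenza, S.~Fiorini, T.~Huynh, and M.~Macchia. Extension complexity of stable set polytopes of bipartite graphs. arXiv:1702.08741, 2017.

\bibitem{balas} E.~Balas. Disjunctive programming: Properties of the convex hull of feasible points. \emph{Discrete Appl. Math.}, 89:3--44, 1998.

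\bibitem{batcher} K.~E. Batcher. Sorting networks and their applications. In \emph{AFIPS Spring Joint Computer Conference}, pages 307--314, 1968.

\bibitem{blmmc} H.~Bauermeister, E.~Laude, T.~M\"ollenhoff, M.~Moeller, and D.~Cremers. Lifting the convex conjugate in Lagrangian relaxations: A tractable approach for continuous Markov random fields. arXiv:2107.06028, 2021.

\bibitem{bf} D.~Beaver and J.~Feigenbaum. Hiding instances in multioracle queries. In \emph{Proc.\ STACS}, pages 37--48, 1990.

\bibitem{btn} A.~Ben-Tal and A.~Nemirovski. On polyhedral approximations of the second-order cone. \emph{Math. Oper. Res.}, 26(2):193--205, 2001.

\bibitem{et} P.~Erd\H{o}s and P.~Tur\'an. On a problem of Sidon in additive number theory, and on some related problems. \emph{J. London Math. Soc.}, 16:212--215, 1941.

\bibitem{fh} P.~F. Felzenszwalb and D.~P. Huttenlocher. Efficient belief propagation for early vision. \emph{Int. J. Computer Vision}, 70(1):41--54, 2006.

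\bibitem{fkpt} S.~Fiorini, V.~Kaibel, K.~Pashkovich, and D.~O. Theis. Combinatorial bounds on nonnegative rank and extended formulations. \emph{Discrete Math.}, 313(1):67--83, 2013.

\bibitem{goemans} M.~X. Goemans. Smallest compact formulation for the permutahedron. \emph{Math. Program.}, 153:5--11, 2015.

\bibitem{ishikawa} H.~Ishikawa. Exact optimization for Markov random fields with convex priors. \emph{IEEE Trans. PAMI}, 25(10):1333--1336, 2003.

\bibitem{ig} H.~Ishikawa and D.~Geiger. Segmentation by grouping junctions. In \emph{Proc.\ CVPR}, pages 125--131, 1998.

\bibitem{ksz} M.~Kwan, L.~Sauermann, and Y.~Zhao. Extension complexity of low-dimensional polytopes. \emph{Trans. Amer. Math. Soc.}, 375:4209--4250, 2022.

\bibitem{schwartz} J.~T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. \emph{J. ACM}, 27(4):701--717, 1980.

\bibitem{sa} H.~D. Sherali and W.~P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \emph{SIAM J. Discrete Math.}, 3(3):411--430, 1990.

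\bibitem{shitov} Y.~Shitov. Sublinear extensions of polygons. arXiv:1412.0728, 2014.

\bibitem{wj} M.~J. Wainwright and M.~I. Jordan. Graphical models, exponential families, and variational inference. \emph{Found. Trends Mach. Learn.}, 1:1--305, 2008.

\bibitem{werner} T.~Werner. A linear programming approach to max-sum problem: A review. \emph{IEEE Trans. PAMI}, 29(7):1165--1179, 2007.

\bibitem{yannakakis} M.~Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. System Sci.}, 43(3):441--466, 1991.

\bibitem{zh} C.~Zach and C.~H\"ane. Compact relaxations for MAP inference in pairwise MRFs with piecewise linear priors. arXiv:1308.3101, 2013.

\end{thebibliography}
}

\end{document}
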